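# THE EQUIVALENT KERNEL OF ADDITIVE REGRESSION SPLINES WITH GROWING DEGREE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask where a regression spline spends its degrees of freedom when its degree is comparable to its number of knots. For equally spaced knots and any degree tending to infinity, we show that the equivalent kernel is a sinc kernel with an explicit, spatially varying bandwidth. The bandwidth is governed by a one-parameter family of densities that joins the arcsine law of polynomial regression to the uniform law of fixed-degree splines. The passage is not monotone: exchanging degree for equally spaced knots can move resolution away from the center of the interval. We deduce the pointwise variance and limit distribution of additive regression splines with categorical regressors. For Runge's function we also find the exact geometric rate of the bias, and prove that cross-validation selects a degree and a number of knots of the same order.

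*Key words and phrases:* B-spline, Christoffel function, cross-validation, equivalent kernel.

## 1. Introduction

A regression spline has two smoothing parameters, its degree $m$ and its number of interior knots $N$. Asymptotic theory customarily fixes the first. Ma and Racine (2013) instead select both by cross-validation, in an additive model with categorical regressors. In their simulations the median selected degree runs from 7 to 10, while the median number of knots is 7 or 8. Such a fit is close neither to a polynomial nor to a spline with many more knots than degrees. How much does it smooth at a given point, and what is its variance there?

The two extremes are well understood. For fixed degree, local variances and equivalent kernels are studied by Zhou, Shen, and Wolfe (1998), Huang (2003), Schwarz and Krivobokova (2016), and Cattaneo, Farrell, and Feng (2020). With equally spaced knots, the amount of smoothing is uniform in the interior, apart from an oscillation between knots. For polynomials the variance follows the arcsine density (Máté, Nevai, and Totik (1991)), and the kernel is locally a sinc (Lubinsky (2009)). On the whole real line, where there is no boundary, spline projection tends to the sinc filter as the degree grows (Unser, Aldroubi, and Eden (1992)).

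Less is known in between. General series theory gives normality after studentizing, but does not evaluate the variance; see Newey (1997) and Belloni et al. (2015). Sande, Manni, and Speleers (2020) bound the global approximation error explicitly in both parameters, and Yang and Zhang (2026) compare spline spaces with Kolmogorov widths. We know of no local asymptotics when $m$ and $N$ are of the same order.

We obtain the equivalent kernel as $m\to\infty$, uniformly over all $N\ge0$. The proof converts the orthogonal complement of the spline space into a weighted space of entire functions. It then uses an explicit equilibrium potential, in the spirit of Saff and Totik (1997), together with Hörmander's $\bar\partial$ estimate. The same potential determines the bias for an analytic regression function, and hence the choice made by cross-validation.

Section 2 sets out the model, and Section 3 gives the kernel and the variance. Section 4 treats Runge's function, and Section 5 notes the limits of the results. Proofs are in the Appendix.

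## 2. Model

We observe $n$ independent copies of $(Y,\mathbf X,\mathbf Z)$, where
$$Y=g(\mathbf X,\mathbf Z)+\sigma(\mathbf X,\mathbf Z)\varepsilon .$$
Here $\mathbf X\in[0,1]^q$, each of the $r$ components of $\mathbf Z$ takes finitely many values, and $g$ is bounded and additive in $\mathbf x$. The joint density of $(\mathbf X,\mathbf Z)$ is $f$.

Let $S_{m,N}$ be the space of splines of degree $m$ on $[0,1]$ with simple knots $j/(N+1)$, $1\le j\le N$. Its dimension and its ratio of subintervals to order are
$$K=m+N+1,\qquad \theta=\frac{N+1}{m+1}.$$
The equivalent kernel $H_{m,N}(x,\cdot)$ is the element of $S_{m,N}$ satisfying $\int_0^1H_{m,N}(x,u)s(u)\,du=s(x)$ for all $s\in S_{m,N}$. We set it to zero outside $[0,1]$. The diagonal $H_{m,N}(x,x)=\int H_{m,N}(x,u)^2du$ integrates to $K$, so it is the density of degrees of freedom.

## 3. Estimation Methods

Let $\mathcal S$ consist of the sums $\sum_{l=1}^q s_l(x_l)$ with $s_l\in S_{m_l,N_l}$, and define $K_l,\theta_l$ as above. For $\lambda\in[0,1]^r$, put $L(\mathbf z',\mathbf z,\lambda)=\prod_j\lambda_j^{1(z_j'\ne z_j)}$ and
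$$\widehat g(\cdot,\mathbf z)=\arg\min_{s\in\mathcal S}\sum_{i=1}^n\{Y_i-s(\mathbf X_i)\}^2L(\mathbf Z_i,\mathbf z,\lambda).$$
This is the estimator of Ma and Racine (2013) with one basis for all cells. Their basis is standardized within cells, which makes no difference if $\lambda=0$ or if $\mathbf X$ and $\mathbf Z$ are independent.

For $0<\theta<\infty$, let $\alpha=\alpha(\theta)>0$ be the unique solution of
$$\theta=\frac4{\pi^2}\int_0^\infty\frac{du}{1+\alpha^2\sinh^2u}.\tag{3.1}$$
For $t\ge\alpha$ define, by continuity if $t=1$,
$$F_\theta(t)=\frac{t\sqrt{t^2-\alpha^2}-4(\pi^2\theta)^{-1}\operatorname{arccosh}(t/\alpha)}{t^2-1}.$$
We show in the Appendix that $F_\theta$ increases strictly from 0 to 1. Set
$$\rho_\theta(x)=\frac{\theta}{1+\theta}\left\{1+F_\theta^{-1}(|2x-1|)\right\},\qquad 0<x<1.\tag{3.2}$$

**Proposition 1.** *Each $\rho_\theta$ is a probability density, with minimum $\rho_\theta(1/2)=\theta(1+\alpha)/(1+\theta)$. With $\rho_0(x)=\pi^{-1}\{x(1-x)\}^{-1/2}$ and $\rho_\infty=1$, the map $(\theta,x)\mapsto\rho_\theta(x)$ is continuous on $[0,\infty]\times(0,1)$. For $0<\theta<\infty$, as $x\to0$,*
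$$\rho_\theta(x)=\{1+o(1)\}\frac{\sqrt\theta}{\pi(1+\theta)}\left\{\frac{\log(1/x)}x\right\}^{1/2}.$$

**Theorem 1.** *Fix $0<\delta<1/2$. As $m\to\infty$, uniformly over $N\ge0$ and $x\in[\delta,1-\delta]$,*
$$\frac1K\int_{\mathbb R}\left[H_{m,N}(x,u)-\frac{\sin\{\pi K\rho_\theta(x)(u-x)\}}{\pi(u-x)}\right]^2du\to0 .$$
*In particular, $K^{-1}H_{m,N}(x,x)-\rho_\theta(x)\to0$ with the same uniformity.*

Thus the spline smooths with bandwidth $1/\{K\rho_\theta(x)\}$. One might expect $\rho_\theta$ to be a mixture of the arcsine and uniform densities, but it is not. It exceeds every multiple of the arcsine density near the endpoints. Also, $\theta=4/\pi^2$ gives $\alpha=1$, so that
$$\rho_\theta(1/2)=\frac{8}{4+\pi^2}<\frac2\pi=\rho_0(1/2).$$
At this ratio, the spline has less resolution at the center than the polynomial of the same dimension.

Table 1. Values of $\rho_\theta(x)$.

| $x$ | $\theta=0$ | $\theta=4/\pi^2$ | $\theta=0.9$ | $\theta=3$ | $\theta=\infty$ |
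|---|---|---|---|---|---|
| 0.50 | 0.64 | 0.58 | 0.58 | 0.75 | 1 |
| 0.25 | 0.74 | 0.68 | 0.68 | 0.77 | 1 |
| 0.10 | 1.06 | 1.03 | 1.02 | 0.94 | 1 |

The median choice $(m,N)=(9,8)$ reported by Ma and Racine (2013) has $\theta=0.9$. At that ratio, the limiting density at $x=0.1$ is about 1.75 times its central value.

For the variance of $\widehat g$ we use three conditions.

(C1) *For every $\mathbf z$, the functions $f(\cdot,\mathbf z)$ and $\sigma(\cdot,\mathbf z)$ are continuous and positive on $[0,1]^q$.*

(C2) *Given $(\mathbf X,\mathbf Z)$, the error $\varepsilon$ has mean 0, variance 1, and a uniformly bounded absolute moment of some order greater than 2.*

(C3) *The sequences $m_l,N_l,\lambda$ are nonrandom. For some $q_1\ge1$, $m_l\to\infty$ when $l\le q_1$, and $K_l$ is bounded when $l>q_1$. Also, $\max_l(m_l+1)^2(N_l+1)\log n=o(n)$.*

Fix $\mathbf z$, and let $a_l$ and $a_l^*$ be the $l$th marginals of
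$$a(\mathbf u)=\sum_{\mathbf z'}L(\mathbf z',\mathbf z,\lambda)f(\mathbf u,\mathbf z'),\qquad a^*(\mathbf u)=\sum_{\mathbf z'}L^2(\mathbf z',\mathbf z,\lambda)\sigma^2(\mathbf u,\mathbf z')f(\mathbf u,\mathbf z').$$
Write $\mathcal X$ for the observed regressors.

**Theorem 2.** *Assume* (C1)–(C3), *fix $\mathbf x\in(0,1)^q$, and put*
$$\Sigma_n=\frac1n\sum_{l=1}^{q_1}K_l\,\rho_{\theta_l}(x_l)\frac{a_l^*(x_l)}{a_l(x_l)^2}.$$
*Then $\operatorname{Var}\{\widehat g(\mathbf x,\mathbf z)\mid\mathcal X\}/\Sigma_n\to1$ in probability, and*
$$\Sigma_n^{-1/2}\big[\widehat g(\mathbf x,\mathbf z)-E\{\widehat g(\mathbf x,\mathbf z)\mid\mathcal X\}\big]\to N(0,1)$$
*in distribution. The conditional mean can be replaced by $g(\mathbf x,\mathbf z)$ if $\inf_{s\in\mathcal S}\|g(\cdot,\mathbf z)-s\|_\infty=o(n^{-1/2})$ and $\lambda_j=o(n^{-1/2})$ for each $z_j$ on which $g$ depends.*

With one continuous regressor and no categorical ones, $\Sigma_n=K\rho_\theta(x)\sigma^2(x)/\{nf(x)\}$.

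## 4. Illustrative Application

We now show that cross-validation can itself lead to the regime $0<\theta<\infty$. Take $q=1$, $r=0$, and
$$g(x)=\{\tau^2+(x-1/2)^2\}^{-1},\qquad\tau>0 .$$
Runge's classical example corresponds to $\tau=0.1$. Let $e_{m,N}$ be the $L_2[0,1]$ distance from $g$ to $S_{m,N}$.

Let $T$ be a standard Cauchy variable, and put $A=(\alpha^2+T^2)^{1/2}$. For complex $\eta$, let $R=(\alpha^2-\eta^2)^{1/2}$ with $\operatorname{Re}R\ge0$. Define
$$G_\theta(\eta)=E\left\{\frac{\operatorname{Re}R}{A}-\log|A+R|\right\},\qquad \Gamma_\theta(\eta)=G_\theta(\eta)+\log|1+\eta|,\tag{4.1}$$
$$\gamma(\theta)=\frac1{1+\theta}\min_{t>-1}\{\pi\theta\tau(1+t)-\Gamma_\theta(t)\}.\tag{4.2}$$

**Theorem 3.** *Let $m\ge1$, $K\to\infty$, and $\theta\to\theta_0$. If $0<\theta_0<\infty$, then*
$$-K^{-1}\log e_{m,N}\to\gamma(\theta_0).$$
*The upper limit of $-K^{-1}\log e_{m,N}$ is at most $2\tau$ if $\theta_0=0$, and at most 0 if $\theta_0=\infty$. For fixed $\theta$, $\gamma(\theta)/\tau\to\pi\rho_\theta(1/2)$ as $\tau\to0$.*

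Let $(\widehat m,\widehat N)$ minimize the leave-one-out criterion $CV=n^{-1}\sum_i\{Y_i-\widehat g_{-i}(X_i)\}^2$ over $m\ge1$, $N\ge0$, and $K\le\overline K_n$. Write $\widehat K$ and $\widehat\theta$ for the selected dimension and ratio.

**Theorem 4.** *Let $0<\tau<1-2/\pi$. Then $\gamma$ has a maximum $\gamma^*\ge2\pi\tau/(2+\pi\tau)>2\tau$, and its set of maximizers $\Theta^*$ is a compact subset of $(0,\infty)$. Suppose that* (C1) *and* (C2) *hold, $\sigma$ is constant, $E(\varepsilon^{12}\mid X)$ is bounded, $\overline K_n/\log n\to\infty$, and $\overline K_n^3\log n=o(n)$. Then, in probability,*
$$\frac{\widehat K}{\log n}\to\frac1{2\gamma^*},\qquad \operatorname{dist}(\widehat\theta,\Theta^*)\to0 .$$

Both $\widehat m$ and $\widehat N$ are therefore of exact order $\log n$. For polynomials the exponent is Bernstein's classical value $\operatorname{arcsinh}(2\tau)$. At $\tau=0.1$ this is about 0.199, whereas $\gamma^*\ge0.271$. As $\tau\to0$, the ratio of the two exponents tends to $\pi/2$, the factor that Hale and Trefethen (2008) pursue in quadrature by conformal mapping.

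## 5. Concluding Remarks

Degree and knots are not interchangeable: their ratio determines, through (3.2), where the fit is flexible and where it is variable. Our results concern equally spaced knots and interior points, and Theorem 1 gives no rate of convergence. Theorem 2 is for nonrandom smoothing parameters, so it does not cover inference after selection. Quantile knots would need a different argument, because the proof uses the periodicity of the knots.

## Appendix

Throughout, $c$ and $C$ are positive constants, $\|\cdot\|$ is the Lebesgue $L_2$ norm, and $\eta=t+ib$. Let $\beta$ be a smooth even function with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. We drop the subscript $\theta$ where no confusion can arise. Put
$$\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge\alpha\},\qquad v(t)=\tfrac12\pi\theta F_\theta(t),$$
where $F_\theta=0$ on $[0,\alpha]$.

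**Lemma A.1.**

(i) *For real $t$, $G(t)\le-\log(1+|t|)$, with equality exactly when $|t|\ge\alpha$. Also, $G$ decreases on $[0,\infty)$.*

(ii) *$G$ is symmetric in both axes, Lipschitz and subharmonic on $\mathbb C$, and harmonic on $\Omega$. Moreover, $G(\eta)=\frac12\pi\theta|b|-\log(1+|\eta|)+O(1)$.*

(iii) *$\partial_b\Gamma$ extends continuously to the closed first quadrant. There it equals $v(t)$ at $b=0$, and tends to $\pi\theta/2$ as $|\eta|\to\infty$. On $[\alpha,\infty)$, $v$ increases strictly from 0 to $\pi\theta/2$.*

**Proof.** The substitution $T=\alpha\sinh u$ turns (3.1) into $E(1/A)=\pi\theta/2$. Poisson's integral formula gives $\frac12E\log(t^2+T^2)=\log(1+|t|)$. If $|t|\ge\alpha$, then $R$ is imaginary and $|A+R|^2=t^2+T^2$, which gives the equality in (i). If $|t|<\alpha$, then $A^2-R^2=t^2+T^2$, so
$$G(t)+\log(1+|t|)=E\{R/A-\operatorname{artanh}(R/A)\}<0 .$$

The function $G$ is continuous and symmetric in both axes. On $\Omega$ it is the real part of the analytic function $\Phi=E\{R/A-\log(A+R)\}$, and
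$$\Phi'(\eta)=-E\frac{\eta}{A(A+R)}.$$
This gives the monotonicity in (i). Since $\max(\alpha,|\eta|)\le|A+R|\le A+\alpha+|\eta|$, we have $|\Phi'|\le\pi\theta/2$. In the upper half-plane $R=-i\eta+O(1)$. The expansion in (ii) follows, and dominated convergence gives the continuity and the limit in (iii).

On $(-\alpha,\alpha)$, $\Phi'$ is real. On the upper side of $[\alpha,\infty)$, $R=-i(t^2-\alpha^2)^{1/2}$, and so
$$\partial_bG(t+i0)=-\operatorname{Im}\Phi'=E\left\{\frac1A\,\frac{(1-\alpha^2/t^2)^{1/2}}{1+T^2/t^2}\right\}.\tag{A.1}$$
This increases strictly from 0 to $\pi\theta/2$. It equals $v(t)$, by partial fractions and the identity
$$\int_0^\infty\frac{du}{(t^2+u^2)\sqrt{\alpha^2+u^2}}=\frac{\operatorname{arccosh}(t/\alpha)}{t\sqrt{t^2-\alpha^2}}.$$
Finally, the distributional Laplacian of $G$ is the nonnegative measure $2v(|t|)\,dt$ on the real axis. ∎

**Proof of Proposition 1.** Substituting $u=(t^2-\alpha^2)^{1/2}$ shows that
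$$\int_0^\infty\left\{1-\frac{t(t^2-\alpha^2)_+^{1/2}}{t^2+T^2}\right\}dt=\frac{\pi A}2.$$
Hence, by (A.1),
$$\int_0^1F_\theta^{-1}(|2x-1|)\,dx=\int_0^\infty\{1-F_\theta(t)\}\,dt=\frac1\theta,$$
and $\int\rho_\theta=1$. The minimum, and continuity for $0<\theta<\infty$, follow from (A.1).

By monotonicity, the last display gives $F_\theta^{-1}(|2x-1|)\le1/\{2\theta\min(x,1-x)\}$, which settles the limit $\theta\to\infty$. As $\theta\to0$, we have $\alpha\to\infty$ and $\pi\theta\alpha/2=E(\alpha/A)\to1$. By (A.1), $F_\theta(\alpha u)\to(1-u^{-2})^{1/2}$ for $u\ge1$. Inverting these monotone functions gives $\rho_\theta\to\rho_0$ locally uniformly. The endpoint formula follows by inverting $1-F_\theta(t)=\{4+o(1)\}(\pi^2\theta t^2)^{-1}\log t$. ∎

**Lemma A.2.** *Let $\kappa\ge1$.*

(i) *If $\phi$ is smooth on $\mathbb C$ and the norms below are finite, there is a smooth $\Psi$ with $\bar\partial\Psi=\phi$ and*
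$$|\Psi(\eta)|\le C\left\{\kappa\|\phi e^{-\kappa G}\|+\kappa^{-1}\|\phi e^{-\kappa G}\|_\infty\right\}(1+|\eta|)^2e^{\kappa G(\eta)}.$$

(ii) *For real $t_0$, there is an entire $Q$ with $|Q(\eta)|\le C\kappa^2(1+|\eta|)^3e^{\kappa G(\eta)}$, and with $|Q(t)|\ge\frac12e^{\kappa G(t_0)}$ for $|t-t_0|\le c\kappa^{-2}$.*

*The constants depend only on $\theta$ and $t_0$.*

**Proof.** Since $2\kappa G$ is subharmonic, Theorem 4.4.2 of Hörmander (1990) gives a solution with
$$\iint|\Psi|^2e^{-2\kappa G}(1+|\eta|^2)^{-2}\le\iint|\phi|^2e^{-2\kappa G}.$$
It is smooth by ellipticity. Let $O$ be the disc of radius $1/\kappa$ about $\eta$. The Cauchy–Pompeiu formula, averaged over radii, gives $|\Psi(\eta)|\le C\kappa\|\Psi\|_{L_2(O)}+C\kappa^{-1}\sup_O|\phi|$. The oscillation of $\kappa G$ on $O$ is bounded, so (i) follows.

For (ii), put $Q_0(\eta)=e^{\kappa G(t_0)}\beta(\kappa|\eta-t_0|)$ and $\phi=\bar\partial Q_0/(\eta-t_0)$. The two norms in (i) are $O(\kappa)$ and $O(\kappa^2)$, respectively. Then $Q=Q_0-(\eta-t_0)\Psi$ has both properties. ∎

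We now rescale. Put $k=m+1\ge2$ and $J=N+1$, so that $\theta=J/k$. Let $I$ be an interval of length $J$ with integer endpoints. Let $S$ be the complex splines of degree $m$ on $I$ with integer knots, and let $S^\perp$ be the orthogonal complement of $S$ in $L_2(I)$. Functions on $I$ are extended by zero. We use the transform $\widehat w(\xi)=\int w(y)e^{-i\pi\xi y}dy$, for which $\|\widehat w\|^2=2\|w\|^2$.

**Lemma A.3.**

(i) *A finite complex measure $\mu$ on $I$ annihilates $S$ if*
$$\widehat\mu(\xi)=\xi^k\{V(\xi-1)-V(\xi+1)\}\tag{A.2}$$
*for an entire $V$ that is integrable on $\mathbb R$.*

(ii) *If $w\in S^\perp$, then $U(\xi)=\widehat w(\xi)/\xi^k$ is entire and $\sum_{j\in\mathbb Z}U(\xi+2j)=0$.*

(iii) *Suppose that $I\subset[-\ell,\ell]$ and $2\ell<(k-1)\theta''$. If $w\in S^\perp$ and $\|w\|=1$, then $\widehat w$ has the form* (A.2) *with $V$ entire and*
$$|V(\eta)|\le2\sqrt J\exp\{(k-1)G_{\theta''}(\eta)\}.\tag{A.3}$$
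*Consequently, for real $\xi\ne0$,*
$$|\widehat w(\xi)|\le4\sqrt J\,|\xi|\exp\{(k-1)\Gamma_{\theta''}(|\xi|-1)\}.\tag{A.4}$$

**Proof.** The measure $\mu$ annihilates polynomials of degree less than $k$ exactly when $U=\widehat\mu/\xi^k$ is entire. In that case the Peano kernel $u(y)=\int(x-y)_+^{k-1}d\mu(x)$ is continuous, is supported in $I$, and has transform proportional to $U$. Then $\mu$ annihilates $S$ exactly when $u$ vanishes at the integers, that is, when
$$\int U(\xi)e^{i\pi j\xi}d\xi=0,\qquad j\in\mathbb Z.$$
This holds under (A.2), proving (i). The same integrals are the Fourier coefficients of the periodization of $U$. This gives (ii) for real $\xi$, and for complex $\xi$ by analytic continuation.

For (iii), put
$$V(\eta)=\sum_{j\ge0}U(\eta+1+2j)=-\sum_{j\ge0}U(\eta-1-2j).$$
Then $V$ is entire and satisfies (A.2). Use the first series when $t\ge0$ and the second when $t\le0$. Since $|\widehat w(\eta)|\le\sqrt Je^{\pi\ell|b|}$, we obtain
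$$|V(\eta)|\le2\sqrt J\,e^{\pi\ell|b|}(1+|t|)^{1-k}.$$
By Lemma A.1, the function $\log\{|V|/(2\sqrt J)\}-(k-1)G_{\theta''}$ is subharmonic on $\Omega$ and is at most 0 on the two slits. It is bounded above, because $2\ell<(k-1)\theta''$. The maximum principle for subharmonic functions that are bounded above allows the single exceptional boundary point $\infty$ (Ransford (1995, Theorem 3.6.9)). This gives (A.3), and (A.4) follows from $G(|\xi|+1)\le G(|\xi|-1)$. ∎

In the next two lemmas $k\to\infty$, and $y_0\in I$ satisfies $\pi y_0/k\to p$. Put
$$D_\nu(y)=\frac{\sin\{\pi\nu(y-y_0)\}}{\pi(y-y_0)}.$$
Then $\widehat D_\nu(\xi)=1(|\xi|\le\nu)e^{-i\pi\xi y_0}$ and $\|D_\nu-D_{\nu'}\|^2=|\nu-\nu'|$. For $\theta>2|p|/\pi$, let $t(\theta)\ge\alpha(\theta)$ solve $v_\theta(t)=|p|$. By (A.1), $t(\theta)$ is continuous. The lemmas show that, near $y_0$, the spline space contains the frequencies below $1+t(\theta)$ and no others.

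**Lemma A.4.** *Let $\theta''>2|p|/\pi$ be fixed and satisfy the hypothesis of Lemma* A.3(iii), *and put $t''=t(\theta'')$. Then $\int wD_{1+t''}\to0$ uniformly over $w\in S^\perp$ with $\|w\|=1$.*

**Proof.** Here $G,\Gamma,v,\alpha$ refer to $\theta''$, and $J=O(k)$. By $L_2$ approximation, it suffices to prove that
$$\int\widehat w(\xi)\varphi(\xi)e^{i\pi\xi y_0}d\xi\to0$$
uniformly in $w$, for each smooth $\varphi$ with compact support in $\{|\xi|<1+t''\}$.

If the support lies in $\{|\xi|<1+\alpha\}$, the integral is exponentially small, by (A.4) and Lemma A.1(i). This settles $p=0$. By a partition of unity and symmetry, we may therefore assume that $p>0$ and that the support lies in $(1,1+t'')$. By (A.3), the term $\xi^kV(\xi+1)$ of (A.2) is exponentially small there.

It remains to bound $\int W(t)\varphi(1+t)\,dt$, where $W(\eta)=(1+\eta)^kV(\eta)e^{i\pi\eta y_0}$. On the compact support of $\varphi(1+\cdot)$ we have $\Gamma(t)\le0$ and $v(t)<p$. Lemma A.1(iii) and (A.3) give a fixed $\epsilon>0$ such that, for these $t$ and large $k$,
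$$|W(t+ib)|\le C\sqrt J\exp\{(k-1)\Gamma(t+ib)-\pi y_0b\}\le C\sqrt Je^{-ckb},\qquad0\le b\le\epsilon .$$
Apply Stokes' formula in the upper half-plane to $W(\eta)\varphi(1+t)\beta(b/\epsilon)$. Since $W$ is entire, the integral is at most $C\sqrt J\int_0^\epsilon e^{-ckb}db=O(k^{-1/2})$ in modulus. ∎

**Lemma A.5.** *Fix $\theta'>2|p|/\pi$, and put $t'=t(\theta')$ and $\kappa=k+3$. Suppose that $I\supset[-\kappa\theta'/2,\kappa\theta'/2]$. Then there are $\psi\in L_2(I)$ such that $\int\psi s=s(y_0)$ for all $s\in S$, and $\|\psi-D_{1+t'}\|\to0$.*

**Proof.** Here $G,\Gamma,v$ refer to $\theta'$. Fix $t_2>t_1>t'$. Let $\chi$ be smooth and even, with values in $[0,1]$, equal to 0 for $|t|\le t_1$ and to 1 for $|t|\ge t_2$. On $[t_1,\infty)$ we have $\Gamma=0$ and $v\ge v(t_1)>|p|$. Lemma A.1(iii) therefore gives $\epsilon\in(0,1]$ and $c>0$ with
$$\Gamma(\eta)\ge(|p|+2c)|b|\qquad\text{for } t\ge t_1,\ |b|\le\epsilon t.\tag{A.5}$$
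Extend $\chi$ to the plane by
$$\widetilde\chi(\eta)=\{\chi(t)+ib\chi'(t)\}\,\beta\{b/(\epsilon t)\}.$$
This function is supported in $\{|t|\ge t_1,\ |b|\le\epsilon|t|\}$. Moreover $|\bar\partial\widetilde\chi|\le C|b|$, and $\bar\partial\widetilde\chi$ vanishes unless $|t|\le t_2$ or $|b|\ge\epsilon|t|/2$.

Let $U_0(\xi)=\xi^{-k}e^{-i\pi\xi y_0}$, and define
$$V_0(\eta)=\sum_{j\ge0}U_0(\eta+1+2j)\quad(t>0),\qquad V_0(\eta)=-\sum_{j\ge0}U_0(\eta-1-2j)\quad(t<0).$$
In the region of (A.5), $|1+\eta+2j|\ge|1+\eta|+j$. Hence
$$|V_0(\eta)|\le2|1+\eta|^{1-k}e^{\pi|y_0b|}\tag{A.6}$$
there, and the reflected bound holds for $t\le-t_1$.

Put $\phi=V_0\,\bar\partial\widetilde\chi$. By (A.5) and (A.6), for large $k$,
$$|\phi|e^{-\kappa G}\le C(1+|t|)^4|b|e^{-ck|b|}.$$
In view of the support of $\bar\partial\widetilde\chi$, the left side has $L_2$ norm $O(k^{-3/2})$ and supremum $O(1)$. Lemma A.2(i) gives $\Psi$ such that $V=\widetilde\chi V_0-\Psi$ is entire and
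$$|\Psi(\eta)|\le Ck^{-1/2}(1+|\eta|)^2e^{\kappa G(\eta)},\qquad|\Psi(t)|\le Ck^{-1/2}(1+|t|)^{-k-1}.\tag{A.7}$$
For large $k$ we have $|y_0|\le\kappa\theta'/2$. Thus $V$ is integrable on $\mathbb R$ and has exponential type at most $\pi\kappa\theta'/2$.

Let $W(\xi)=\xi^k\{V(\xi-1)-V(\xi+1)\}$. Since $|\xi|\le1+|\xi\pm1|$, (A.7) shows that $\Psi$ contributes $O(k^{-1/2})$ to $W$ in $L_2(\mathbb R)$. For $\xi>1$, the contribution of $\chi V_0$ is
$$\chi(\xi-1)e^{-i\pi\xi y_0}+\{\chi(\xi-1)-\chi(\xi+1)\}\xi^kV_0(\xi+1).$$
The second term has bounded support and, by (A.6), is exponentially small. The case $\xi<-1$ is symmetric. For $|\xi|\le1$, the contribution is at most $4(1+t_1)^{1-k}$ in modulus. Therefore
$$\big\|W-\chi\{(|\xi|-1)_+\}e^{-i\pi\xi y_0}\big\|\to0 .$$

By the Paley–Wiener theorem, $e^{-i\pi\xi y_0}-W(\xi)=\widehat\psi(\xi)$ for some $\psi\in L_2(I)$. The measure $\delta_{y_0}-\psi\,dy$ has transform $W$, so it annihilates $S$ by Lemma A.3(i). Finally, $\limsup\|\psi-D_{1+t'}\|^2\le t_2-t'$. Letting $t_2\downarrow t'$ along a diagonal sequence completes the proof. ∎

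**Proof of Theorem 1.** By compactness and Proposition 1, it suffices to consider sequences with $x\to x_0\in(0,1)$ and $\theta\to\theta_0\in[0,\infty]$. Map $[0,1]$ onto $I$, and let $y_0$ be the image of $x$. Let $\mathcal H\in S$ represent evaluation at $y_0$; it is $J^{-1}H_{m,N}(x,\cdot)$ in the new variable. Let $\Pi$ be the orthogonal projection of $L_2(\mathbb R)$ onto $S$. For $\psi$ as in Lemma A.5 we have $\mathcal H=\Pi\psi$, so for any fixed $\nu$,
$$\|\mathcal H-D_\nu\|\le\|\psi-D_\nu\|+\|D_\nu1_{I^c}\|+\sup_{w\in S^\perp,\,\|w\|=1}\Big|\int wD_\nu\Big|.\tag{A.8}$$
The middle term tends to zero when $J\to\infty$.

*Case $0<\theta_0<\infty$.* Take $I=[-\lfloor J/2\rfloor,\lceil J/2\rceil]$, so that $p=\pi\theta_0(x_0-1/2)$ and $t(\theta_0)=F_{\theta_0}^{-1}(|2x_0-1|)$. Lemmas A.4 and A.5 apply whenever $2|p|/\pi<\theta'<\theta_0<\theta''$. By (A.8),
$$\limsup\|\mathcal H-D_{1+t''}\|\le|t'-t''|^{1/2}.$$
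Letting $\theta',\theta''\to\theta_0$ gives $\|\mathcal H-D_{1+t(\theta_0)}\|\to0$. Since $J\{1+t(\theta_0)\}/K\to\rho_{\theta_0}(x_0)$, the assertion follows by rescaling.

*Case $\theta_0=\infty$.* Place $I$ so that $|y_0|\le1/2$, whence $p=0$. Lemma A.5 applies with any fixed $\theta'$, and $t'=\alpha(\theta')\to0$ as $\theta'\to\infty$. By Lemma A.3(ii) and the Cauchy–Schwarz inequality, for $|\xi|<1$,
$$|\widehat w(\xi)|^2\le\sum_{j\ne0}\Big|\frac{\xi}{\xi+2j}\Big|^{2k}\ \sum_{j\neq0}|\widehat w(\xi+2j)|^2 .$$
The first factor tends to zero uniformly on compact subsets of $(-1,1)$. Hence the last term of (A.8) tends to zero for $\nu=1$, and $\|\mathcal H-D_1\|\to0$. As $J/K\to1$, the assertion follows.

*Case $\theta_0=0$.* We compare nested spaces, in the manner of Lubinsky (2009). Fix $\epsilon>0$ and put $N'+1=J\lceil\epsilon k/J\rceil$. Then $S_{m,0}\subset S_{m,N}\subset S_{m,N'}$ and $(N'+1)/k\to\epsilon$. For Legendre polynomials it is classical that $H_{m,0}(x,x)/k\to\rho_0(x)$ locally uniformly in $(0,1)$; see Lubinsky (2009). By the reproducing property and the first case,
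$$\begin{aligned}\|H_{m,N'}(x,\cdot)-H_{m,N}(x,\cdot)\|^2&=H_{m,N'}(x,x)-H_{m,N}(x,x)\\&\le H_{m,N'}(x,x)-H_{m,0}(x,x)\\&=k\{(1+\epsilon)\rho_\epsilon(x_0)-\rho_0(x_0)+o(1)\}.\end{aligned}$$
Apply the first case to $H_{m,N'}(x,\cdot)$ and let $\epsilon\to0$, using Proposition 1.

The statement about the diagonal follows by taking $L_2$ norms. ∎

**Lemma A.6.** *Assume* (C1). *Let $\mathcal F$ be a $d$-dimensional space of real functions on $[0,1]^q$ in which $\|s\|_\infty^2\le\zeta\|s\|^2$. Let $\omega=\omega(\mathbf X,\mathbf Z)$ satisfy $0\le\omega\le C$ and $E(\omega\mid\mathbf X)\ge c$. Then there is $c'>0$, depending only on $c$, $C$, and $f$, such that for $0<\epsilon<1$,*
$$P\left[\sup_{0\ne s\in\mathcal F}\left|\frac{n^{-1}\sum_i\omega_is(\mathbf X_i)^2}{E\{\omega s(\mathbf X)^2\}}-1\right|>\epsilon\right]\le2d\exp(-c'\epsilon^2n/\zeta).$$
*For piecewise polynomials of degree $m$ on $N+1$ equal subintervals, one can take $\zeta=(m+1)^2(N+1)$.*

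**Proof.** Use a basis that is orthonormal for the population inner product. The empirical Gram matrix is then an average of independent nonnegative definite matrices, each with mean the identity and norm $O(\zeta)$. The claim is the matrix Chernoff inequality for this average (Tropp (2012, Theorem 1.1)). The value of $\zeta$ follows by expanding in Legendre polynomials on each subinterval. ∎

**Proof of Theorem 2.** Uniformly in $\lambda$, the functions $a$ and $a^*$ are equicontinuous and bounded away from 0 and $\infty$. Put $K_+=\sum_lK_l$, which is of the same order as $n\Sigma_n$. For $l\le q_1$, let $H_l=H_{m_l,N_l}(x_l,\cdot)$. By Theorem 1, the probability density $H_l^2/\|H_l\|^2$ concentrates at $x_l$. Hence
$$\|H_l\|_1=o(K_l^{1/2}),\qquad\|H_l\{a_l-a_l(x_l)\}\|=o(K_l^{1/2}).\tag{A.9}$$

Let $h\in\mathcal S$ satisfy $\int hsa=s(\mathbf x)$ for all $s\in\mathcal S$, and put $h_0(\mathbf u)=\sum_{l\le q_1}H_l(u_l)/a_l(x_l)$. Write any $s\in\mathcal S$ with $\|s\|\le1$ as $s_0+\sum_ls_l$, where $s_0$ is constant and $\int s_l=0$. Each term has norm at most 1. By (A.9), for $l\le q_1$,
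$$\int H_ls_la=a_l(x_l)s_l(x_l)+o(K_l^{1/2}),\qquad\Big|\int H_l(s-s_l)a\Big|\le C\|H_l\|_1=o(K_l^{1/2}).$$
Also $|s_0|+\sum_{l>q_1}|s_l(x_l)|\le C$. Thus $\int(h_0-h)sa=o(K_+^{1/2})$ uniformly in $s$, and so $\|h-h_0\|=o(K_+^{1/2})$. The cross terms of $\int h_0^2a^*$ are $o(K_+)$ by (A.9), and Theorem 1 evaluates the remaining terms. This gives
$$\int h^2a^*=n\Sigma_n\{1+o(1)\}.$$

Write $L_i=L(\mathbf Z_i,\mathbf z,\lambda)$. Lemma A.6 applies to $\mathcal S$ with $\zeta=C\max_l(m_l+1)^2(N_l+1)$, for each of the weights $1$, $L$, and $L^2\sigma^2$. With probability tending to one, there is therefore a unique $\widetilde h\in\mathcal S$ with $n^{-1}\sum_iL_i\widetilde h(\mathbf X_i)s(\mathbf X_i)=s(\mathbf x)$ for all $s\in\mathcal S$. It satisfies $\|\widetilde h-h\|=o_P(K_+^{1/2})$. The normal equations give
$$\widehat g(\mathbf x,\mathbf z)=n^{-1}\sum_iL_i\widetilde h(\mathbf X_i)Y_i .$$
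By Lemma A.6, the conditional variance of this sum is $\Sigma_n\{1+o_P(1)\}$. The largest share of any one summand in that variance is $O_P(\zeta/n)=o_P(1)$, so Lyapunov's theorem applies conditionally.

Under the additional assumptions, some $s\in\mathcal S$ satisfies $|g(\mathbf x,\mathbf z)-s(\mathbf x)|=o(n^{-1/2})$ and $\max_iL_i|g(\mathbf X_i,\mathbf Z_i)-s(\mathbf X_i)|=o(n^{-1/2})$. Since $n^{-1}\sum_i|\widetilde h(\mathbf X_i)|=O_P(K_+^{1/2})$, the conditional bias is $o_P(\Sigma_n^{1/2})$. ∎

**Proof of Theorem 3.** Take $I=[-\lfloor J/2\rfloor,\lceil J/2\rceil]$, with midpoint $y_c\in\{0,1/2\}$. The rescaled $g$, regarded as a function on $\mathbb R$, has transform $(\pi J/\tau)e^{-\pi J\tau|\xi|-i\pi\xi y_c}$. By duality and Plancherel's identity,
$$e_{m,N}=\frac{\pi\sqrt J}{2\tau}\sup_{0\ne w\in S^\perp}\frac{|\Lambda(w)|}{\|w\|},\qquad\Lambda(w)=\int\widehat w(\xi)e^{i\pi\xi y_c-\pi J\tau|\xi|}d\xi .$$
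By Lemma A.1(i), $\Gamma_\theta$ is negative on $(-1,\alpha)$, vanishes on $[\alpha,\infty)$, and tends to $-\infty$ at $-1$. Hence, locally uniformly in $\theta$, the minimum in (4.2) can be taken over a compact set, and $\gamma$ is continuous. The same facts give
$$\gamma(\theta)\le\pi\tau\rho_\theta(1/2)\le\pi\tau,\qquad\lim_{\tau\to0}\gamma(\theta)/\tau=\pi\rho_\theta(1/2).\tag{A.10}$$

*Upper bound.* Let $0<\theta_0<\infty$. For any $\theta''>\theta_0$, (A.4) gives
$$\limsup k^{-1}\log e_{m,N}\le\max_{t>-1}\{\Gamma_{\theta''}(t)-\pi\theta_0\tau(1+t)\}.$$
As $\theta''\downarrow\theta_0$, the right side tends to $-(1+\theta_0)\gamma(\theta_0)$.

*Lower bound.* Let $0<\theta'<\theta_0\le\infty$. Put
$$B(t)=(1+t)^ke^{-\pi J\tau|1+t|},\qquad\Delta(t)=B(t)-(-1)^{k+2y_c}B(-t).$$
A positive zero of $\Delta$ solves $k\log|(1+t)/(1-t)|=2\pi J\tau\min(t,1)$. This equation has at most one root in $(0,1)$, by convexity, and at most one in $(1,\infty)$, by monotonicity. As $\Delta$ is even or odd, it has at most five real zeros. Let $P(\eta)=\pm\prod(\eta-z)/(1+|z|)$, the product being over the sign changes $z$ of $\Delta$. Choose the sign so that $P\Delta\ge0$ on $\mathbb R$.

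Fix $t_0>-1$ such that, on a fixed neighborhood of $t_0$, one of $|B(t)|$ and $|B(-t)|$ is eventually at least twice the other. When $\theta_0<\infty$, all but finitely many $t_0$ qualify. When $\theta_0=\infty$, every $t_0\in(-1,0)$ does. On a smaller fixed neighborhood, $|\Delta|\ge B/2$ and $|P|\ge c$.

Take $Q$ from Lemma A.2(ii), with parameter $\theta'$ and $\kappa=(k+12)/2$, and set
$$V(\eta)=e^{-i\pi y_c\eta}P(\eta)Q(\eta)\overline{Q(\bar\eta)}.$$
Its exponential type is at most $\pi/2+\pi\kappa\theta'$, which is eventually less than $\pi\lfloor J/2\rfloor$. On the real line, $|V(t)|\le Ck^4(1+|t|)^{-k-1}$. By the Paley–Wiener theorem and Lemma A.3(i), formula (A.2) defines the transform of some $w\in S^\perp$ with $\|w\|\le Ck^4$. Changing variables in its two terms gives $|\Lambda(w)|=\int P\Delta|Q|^2dt$. The integrand is nonnegative, so
$$e_{m,N}\ge ck^{-6}\exp\{(k+12)G_{\theta'}(t_0)\}\min_{|t-t_0|\le ck^{-2}}B(t).\tag{A.11}$$

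If $\theta_0<\infty$, this gives $\liminf k^{-1}\log e_{m,N}\ge\Gamma_{\theta'}(t_0)-\pi\theta_0\tau(1+t_0)$. Let $\theta'\uparrow\theta_0$ and take the supremum over $t_0$. The result matches the upper bound.

If $\theta_0=\infty$, take $\theta'=1$ and $t_0=-1+2\epsilon$, with $\epsilon<1/4$ and $c\le\epsilon$. The minimum in (A.11) is at least $\epsilon^ke^{-3\pi J\tau\epsilon}$. Since $k=o(K)$, the upper limit of $-K^{-1}\log e_{m,N}$ is at most $3\pi\tau\epsilon$, and $\epsilon$ is arbitrary.

If $\theta_0=0$, use the inclusion $S_{m,N}\subset S_{m,N'}$ from the proof of Theorem 1. By (A.10), the upper limit is at most $(1+\epsilon)\pi\tau\rho_\epsilon(1/2)$, which tends to $2\tau$ as $\epsilon\to0$. ∎

**Proof of Theorem 4.** By Lemma A.1(i), $-\Gamma_\theta(t)\ge2|t|$ on $(-1,0)$, and $-\Gamma_\theta\ge0$ on $[0,\infty)$. At $\theta=2/(\pi\tau)$ the minimum in (4.2) is therefore at least 2, so $\gamma(\theta)\ge2\pi\tau/(2+\pi\tau)>2\tau$. By (A.10), $\limsup_{\theta\to0}\gamma(\theta)\le2\tau$. Taking $t=-1+\epsilon$ in (4.2) gives $\limsup_{\theta\to\infty}\gamma(\theta)\le\pi\tau\epsilon$ for every $\epsilon\in(0,1)$. This proves the first assertion.

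Applying Theorem 3 along subsequences, we obtain
$$\limsup_{K\to\infty}\ \max_{m+N+1=K}\,(-K^{-1}\log e_{m,N})\le\gamma^*.\tag{A.12}$$
The inequality is strict if $\theta$ is kept outside a neighborhood of $\Theta^*$. Since $g$ is not a spline, (A.12) also gives $e_{m,N}\ge e^{-CK}$ for all $m\ge1$ and $N\ge0$.

The rest follows the method of Li (1987). Each element of $S_{m,N}+\mathbb Rg$ is $g$ times a piecewise polynomial of degree $m+2$. Lemma A.6, with $\zeta=C\overline K_n^3$, and a union bound give an event of probability tending to one on which the empirical and Lebesgue norms are uniformly equivalent on all these spaces. On that event every hat matrix $M$ has $\max_iM_{ii}\le C\overline K_n^3/n\to0$. We condition on a design in this event.

Put $\widetilde M=\mathbf I-\operatorname{diag}\{(1-M_{ii})^{-1}\}(\mathbf I-M)$, so that $n\,CV=|(\mathbf I-\widetilde M)\mathbf Y|^2$. This matrix has zero diagonal and bounded operator norm. Its squared Frobenius norm is
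$$\|\widetilde M\|_F^2=\sum_i\frac{M_{ii}}{1-M_{ii}}=K\{1+o(1)\}.$$
Write $\mathbf Y=\mathbf g+\mathbf u$, with $\mathbf u$ the vector of errors, and let $\mathbf d=(\mathbf I-\widetilde M)\mathbf g$. Then $cne_{m,N}^2\le|\mathbf d|^2\le Cne_{m,N}^2$, and
$$n\,CV-|\mathbf u|^2=|\mathbf d|^2+2\mathbf d^{\mathrm T}(\mathbf I-\widetilde M)\mathbf u+\mathbf u^{\mathrm T}(\widetilde M^{\mathrm T}\widetilde M-2\widetilde M)\mathbf u .$$
The conditional mean of the right side is $\mathcal R=|\mathbf d|^2+\sigma^2K\{1+o(1)\}$, uniformly over the candidates. Because $e_{m,N}\ge e^{-CK}$, we have $\mathcal R\ge c\max(K,\log n)$.

For independent centered errors with bounded twelfth moments, Whittle (1960) bounds the sixth central moment of a linear or quadratic form by a constant times the cube of the sum of its squared coefficients. Here that bound is $C\mathcal R^3$. There are at most $K$ candidates of dimension $K$, and $\sum_KK\max(K,\log n)^{-3}\to0$. By Markov's inequality, $n\,CV-|\mathbf u|^2=\mathcal R\{1+o_P(1)\}$ uniformly over the candidates.

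Compare $(\widehat m,\widehat N)$ with a sequence for which $\theta$ tends to a point of $\Theta^*$ and $K/\log n\to(1+\epsilon)/(2\gamma^*)$. Along that sequence $ne_{m,N}^2\to0$, by Theorem 3. Since $\epsilon>0$ is arbitrary,
$$\widehat K\le\{1+o_P(1)\}\frac{\log n}{2\gamma^*},\qquad ne_{\widehat m,\widehat N}^2=O_P(\log n).$$
The second relation gives $-\log e_{\widehat m,\widehat N}\ge\{1/2-o_P(1)\}\log n$, so $\widehat K\to\infty$ in probability. Then (A.12) gives the matching lower bound on $\widehat K$. Finally, $-\widehat K^{-1}\log e_{\widehat m,\widehat N}\ge\gamma^*-o_P(1)$, and the strict form of (A.12) yields $\operatorname{dist}(\widehat\theta,\Theta^*)\to0$ in probability. ∎
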